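# Which Swarms Explore: A classification of ensemble action selection rules

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble reinforcement learning (RL) algorithm needs a rule that turns the Q-values of its heads into one action. We determine which rules achieve deep exploration when the heads are posterior samples. To every deterministic rule that is unaffected by shifting and rescaling the Q-values, we attach a geometric quantity, its *agenda ratio*. With $S$ states, $A$ actions, horizon $H$ and $T$ episodes, the worst-case Bayesian regret is at most $\mathrm{poly}(S,H)\sqrt T$ if and only if this ratio grows at most polynomially. A bounded ratio gives the minimax rate $\tilde O(\sqrt{H^3SAT})$. For rules that treat the heads equally, the criterion reduces to a one-step inequality: the chosen action must preserve the heads' disagreement, and this disagreement must cover the value given up. We also prove two uniqueness theorems. Among voting rules, including randomized ones, only random dictatorships explore deeply. Among monotone scores, only the maximum over a fixed set of heads does. Every other rule of these two kinds has linear regret for exponentially many episodes.

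## 1 Introduction

When rewards are sparse, an agent must carry out long plans whose only purpose is to gain information. A popular way to obtain such deep exploration is to keep an ensemble of Q-functions in place of a posterior distribution. The heads of the ensemble disagree, so some rule has to select the action. Bootstrapped DQN [1] follows one head for a whole episode. Other algorithms vote or average [2], or add a multiple of the standard deviation to the mean [3]. Chourasia [4] gathered several such algorithms in the Swarm RL class, compared their action selection to a committee election, and sought the regret-optimal rule. A bound on the net regret and the choice of the head count were left open. Later experiments by Chourasia and Singla [5] suggested that proportional representation is what makes a rule explore.

Theory has so far treated one algorithm at a time. Following a single posterior sample gives polynomial regret [6], and Goo and Hong [7] proved that it is minimax optimal for arbitrary priors. Redrawing the sample at every step can take exponential time [8]. There are also guarantees for algorithms that merge several samples during planning [9, 10], and for an ensemble built on a quantile-of-means estimator [11]. We know of no result that says which ways of combining heads work.

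We answer this question under the assumption made in [4] that the heads are posterior samples. Any failure is then due to the rule, and not to the quality of the ensemble. We give a necessary and sufficient condition for all deterministic scale-free rules. We then solve three natural families explicitly: rules that treat the heads equally, voting rules and monotone scores.

The intuition comes from agenda control in committees [12]. Suppose that three heads all expect a large return, each from a different plan. Three successive majority votes can overrule the plans one at a time. The agent ends where every head expects nothing. It has lost the return, and it has learned nothing, because the heads agree about everything it saw. We show that this is the only way in which a rule can fail. We also show that an environment can exploit it whenever it is possible, although the heads are drawn independently and sometimes happen to agree.

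After fixing notation, we define agendas and bound the regret from both sides by the agenda ratio. We then derive the one-step criterion, prove the random dictatorship theorem, and identify the only symmetric monotone score that explores. Proofs are in Appendix A. Appendix B places known algorithms in the classification.

## 2 Background

### 2.1 Notation

We fix $K\ge2$ heads and $A\ge2$ actions. An episodic Markov Decision Process (MDP) has $S$ states, $H$ stages and a fixed initial state $s_1$. Taking action $a$ in state $s$ at stage $h$, written $z=(h,s,a)$, yields a reward in $[0,1]$ with mean $r(z)$ and a next state with law $P_z$. The optimal value functions are $Q$ and $V$. The true MDP $M$ is drawn from a known prior, which is arbitrary.

Before each episode, MDPs $M^{(1)},\dots,M^{(K)}$ are drawn independently from the posterior. Head $i$ is the optimal Q-function $Q^{(i)}$ of $M^{(i)}$. Given the history, $M,M^{(1)},\dots,M^{(K)}$ are thus independent and identically distributed. If $\pi_t$ is the policy of episode $t$, then

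$$Regret(T)=E\sum_{t=1}^T\big[V_1(s_1)-V_1^{\pi_t}(s_1)\big].\tag{1}$$

We write $\mathcal R(S,H,T)$ for the supremum of (1) over priors.

For $x,y\in\mathbb R^K$, let $\bar x$ be the mean entry, $\mathrm{sp}(x)=\max_ix_i-\min_ix_i$ the spread, and $x\vee y$ the entrywise maximum. A scalar added to a vector or matrix is added to every entry.

### 2.2 Action selection rules

A *profile* is a matrix $X\in\mathbb R^{K\times A}$. At $(h,s)$ the agent sees the profile $X_{h,s}=(Q^{(i)}_h(s,a))_{i,a}$. A *rule* is a Borel map $\Phi$ from profiles to actions such that

$$\Phi(\lambda X+b)=\Phi(X),\qquad\forall\lambda>0,\ b\in\mathbb R.\tag{2}$$

The agent plays $\Phi(X_{h,s})$. No continuity or monotonicity is assumed. A rule is *anonymous* if permuting the rows never changes its choice. A *strategy* draws one of finitely many rules at the start of each episode, independently and with fixed positive probabilities.

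Two vectors describe a decision:

$$v(X)=\big(\max_aX_{ia}\big)_{i\le K},\qquad q(X)=\big(X_{i,\Phi(X)}\big)_{i\le K}.\tag{3}$$

They are the heads' values for the state and for the chosen action. We have $q(X)\le v(X)$, and both commute with the maps $X\mapsto\lambda X+b$.

### 2.3 Deep exploration

We use three terms for a strategy. Constants and polynomials may depend on the strategy, and hence on $K$ and $A$.

- It **explores deeply** if $\mathcal R(S,H,T)\le\mathrm{poly}(S,H)\sqrt T$ for all $S,H,T$.
- It is **minimax** if $\mathcal R(S,H,T)=\tilde O(\sqrt{H^3SAT}+\mathrm{poly}(S,H))$. No algorithm has a better leading term, up to logarithms [13, 7].
- It **stalls** if there is $c>0$ such that, for all large $n$, some prior with $S,H\le\mathrm{poly}(n)$ gives $Regret(T)\ge cT$ for all $T\le e^{cn}$.

A strategy that stalls does not explore deeply.

## 3 Agendas and regret bounds

We build a sequence of decisions backwards, starting from vectors on which the heads nearly agree. Put $B_0=[-1,1]^K$. An *agenda* of width $w$ and depth $d$ for $\Phi$ consists of sets $\mathcal X_1,\dots,\mathcal X_d$, each of at most $w$ profiles, such that

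$$q(X)\in B_{j-1}\quad\forall X\in\mathcal X_j,\qquad\text{where}\quad B_j=\mathrm{conv}\big(B_{j-1}\cup\{v(X):X\in\mathcal X_j\}\big).\tag{4}$$

Convex combinations stand for random transitions. We call $B_d$ the *hull* of the agenda. The *agenda ratio* is

$$\rho(w,d)=\sup\{c:\ c\mathbf 1\text{ lies in the hull of an agenda of width }w\text{ and depth }d\}\in[1,\infty].\tag{5}$$

It is the largest unanimously promised return that the rule can be led to give up, per unit of remaining disagreement. Listing the profiles one at a time shows that $\rho(w,d)\le\rho(1,wd)$.

For example, take majority vote with three heads and two actions. Offered the columns $x$ and $x-1+(c+1)e_i$ with $c>0$, it picks $x$, while $v=x+ce_i$. Three such profiles lead from $0$ to $c\mathbf 1$, so $\rho(1,3)=\infty$.

The ratio involves no prior, no data and no learning. It nevertheless controls the regret from both sides.

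**Theorem 3.1 (Classification).** *For a strategy, let $\rho(w,d)$ be the largest agenda ratio of its rules and $\nu$ the smallest of their probabilities. Put $L=\log(12KS^2AHT^2)$.*

*(a) With $\rho=\rho(KS,H)$ and a universal constant $C$,*

$$\mathcal R(S,H,T)\le C\rho\,\min\Big\{L\sqrt{H^3SAT}+\rho KH^2S^2AL^2,\ \ KH^2S^2A\sqrt T\Big\}.\tag{6}$$

*(b) For every $n$,*

$$\liminf_{T\to\infty}\frac{\mathcal R(2n+3,\,2n+3,\,T)}{\sqrt T}\ \ge\ \frac{\nu\,(\rho(1,n)-1)}{16K^{K+1/2}}.\tag{7}$$

*Consequently, the strategy explores deeply if and only if $\rho(w,d)$ is bounded by a polynomial. If $\rho(w,d)$ is bounded by a constant, the strategy is minimax.*

In particular, mixing does not repair a rule. A strategy explores deeply exactly when each of its rules does.

For (a), we combine the $K$ cyclic relabellings of an episode into one agenda. This bounds the regret by $\rho$ times the heads' Bellman errors, which we sum by adapting the argument of [7]. For (b), we turn an agenda into $K$ MDPs. The obstacle is that the sampled heads rarely line up with the rows of the agenda, and the agent might learn when they do not. We therefore put a *gate* in front of the agenda. It rehearses every decision at a tiny scale and lets the agent in only if all of them go as planned.

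Bounded ratios have a simple description. A *potential* for $\Phi$ is a convex $F:\mathbb R^K\to\mathbb R$ with $F(\lambda x+b)=\lambda F(x)+b$ for all $\lambda>0$ and $b\in\mathbb R$, such that

$$F(q(X))\ge F(v(X)),\qquad\forall X.\tag{8}$$

**Theorem 3.2.** *A rule has a bounded agenda ratio if and only if it has a potential $F$. In that case $\rho(w,d)\le\max_{B_0}F$.*

Following head $i$ has the potential $F(x)=x_i$. This is the case treated in [7].

## 4 Anonymous rules and preservation of dissent

For anonymous rules the whole criterion can be checked one decision at a time. A *dissent measure* is a convex $N:\mathbb R^K\to[0,\infty)$ with $N(\lambda x+b)=\lambda N(x)$ for all $\lambda>0$ and $b\in\mathbb R$. Multiples of the spread or of the standard deviation are examples.

**Theorem 4.1 (Dissent Theorem).** *An anonymous rule explores deeply if and only if some dissent measure $N$ satisfies*

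$$N(q(X))\ \ge\ \max\Big\{N(v(X)),\ \overline{v(X)}-\overline{q(X)}\Big\},\qquad\forall X.\tag{9}$$

*If such an $N$ exists, then $\rho(w,d)=O(d)$, so the leading term of the regret is within a factor $\tilde O(H)$ of minimax. If not, then the rule stalls, or $\mathcal R(S,H,T)/\sqrt T\to\infty$ already for $S=H=2K+3$.*

In words, the heads must disagree about the chosen action at least as much as about the state, and at least as much as they lose on average. There is no intermediate behaviour: once an anonymous rule has any bound of the form $\mathrm{poly}(S,H)\sqrt T$, its leading term is $\tilde O(\sqrt{H^5SAT})$. We obtain $N$ as the gauge of a reachable set, in the manner of the extremal norms used for joint spectral radii [14].

## 5 Voting rules and random dictatorship

In [4], heads communicate through their preferences over actions. For this channel we also allow fresh randomness at every step. A *voting rule* maps the $K$ weak orders given by the rows of a profile to a distribution over actions. It is a *dictatorship* if, for some fixed $i$, it always picks an action that is best for head $i$. A *voting strategy* draws one of finitely many voting rules in each episode. It is a *random dictatorship* if all of them are dictatorships.

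**Theorem 5.1 (Random Dictatorship Theorem).**

*(a) Every random dictatorship explores deeply and is minimax.*

*(b) Every other voting strategy stalls.*

*(c) For a single non-dictatorial voting rule, there is $c>0$ such that, for all large $n$, some prior with $S,H\le\mathrm{poly}(n)$ gives $Regret(T)\ge T/5$ for all $T\le e^{cn}$. Moreover, in each MDP of this prior, any two Q-values at a reachable state are equal or differ by at least $1/(16KAn)$.*

The statement parallels Gibbard's random dictatorship theorem [15], with deep exploration in the role of strategyproofness. By (c), the failure persists if the heads treat very small differences as ties.

No anonymous voting rule is a dictatorship. Hence no anonymous election held anew in each state explores deeply, however proportional it is. The other heads' rankings can be used only to break the ties of the head being followed.

## 6 Max Swarm algorithm

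Heads that share values, and not only rankings, can be treated equally. A *monotone score* is a nondecreasing $G:\mathbb R^K\to\mathbb R$ with $G(\lambda x+b)=\lambda G(x)+b$ for all $\lambda>0$ and $b\in\mathbb R$. Weighted means, medians, quantiles and trimmed means are examples.

**Theorem 6.1.** *Let a rule always pick a column that maximizes a monotone score $G$. If $G(x)=\max_{i\in J}x_i$ for a nonempty set $J$ of heads, then $\rho\equiv1$ and the rule is minimax. Otherwise the rule stalls.*

So exactly one symmetric monotone score explores deeply. It gives Algorithm 1.

> **Algorithm 1** Max Swarm
>
> **for** each episode **do**
> &emsp;Draw $K$ MDPs from the posterior and compute $Q^{(1)},\dots,Q^{(K)}$
> &emsp;**for** $h=1,\dots,H$ **do**
> &emsp;&emsp;Take the first action in $\operatorname{argmax}_a\max_iQ^{(i)}_h(s_h,a)$
> &emsp;Update the posterior

Maximizing over several Q-functions is a familiar operation, as in generalized policy improvement [16]. Unlike in [9, 10], the samples here are solved separately and meet only when an action is chosen. Theorem 6.1 supplies the guarantee and the uniqueness. By (6), the net regret is $\tilde O(\sqrt{H^3SAT}+KH^2S^2A)$, so the head count enters the leading term only through a logarithm.

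## 7 Concluding remarks

We characterized the scale-free rules with which posterior samples explore deeply. Among voting rules and monotone scores, the search for a regret-optimal rule has a sharp outcome. Following one head, or the most optimistic head of a fixed group, is minimax optimal, and everything else stalls. Among anonymous rules, exploration requires that the chosen action keep the heads' disagreement alive.

These are worst-case statements for a fixed number of exact posterior samples. The lower bounds use correlated priors, and their constants are exponentially small in $K$. A rule that stalls may still do well on a particular problem.

# APPENDICES

## A Theoretical results

Below, $C$ denotes universal constants. For $z=(h,s,a)$, we write $P_zf$ and $\mathrm{Var}_zf$ for the mean and variance of $f_{h+1}$ under the true law $P_z$. An unlabelled sum runs over the $HT$ triples $z$ that the agent visits. The heads' Bellman errors and their total are

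$$\epsilon_i(z)=Q^{(i)}(z)-r(z)-P_zV^{(i)}\in[-H,H],\qquad\mathcal E=E\sum\|\epsilon(z)\|_\infty.\tag{10}$$

**Lemma A.1.** *If $\rho=\rho(KS,H)$ is finite, then $Regret(T)\le\rho\,\mathcal E$.*

*Proof.* Fix an episode, the true MDP, the heads and the rule. Let $\pi$ be the resulting policy. For $\eta>0$ put $e(z)=\|\epsilon(z)\|_\infty+\eta$. Under the true transitions, let $W$ and $Z$ be the value functions of $\pi$ for the rewards $r$ and $e$. Define

$$\tilde X_{h,s}=\frac{X_{h,s}-W_h(s)}{Z_h(s)}.$$

By (2), the rule picks $\pi_h(s)$ on $\tilde X_{h,s}$. With $z=(h,s,\pi_h(s))$, definition (10) gives

$$q(\tilde X_{h,s})=\frac{e(z)}{Z_h(s)}\cdot\frac{\epsilon(z)}{e(z)}+\sum_{s'}\frac{P_z(s')Z_{h+1}(s')}{Z_h(s)}\,v(\tilde X_{h+1,s'}),\tag{11}$$

where the sum is absent for $h=H$. The weights add up to one, and $\epsilon(z)/e(z)\in B_0$. So these profiles, taken in the order $h=H,\dots,1$, form an agenda of width $S$ and depth $H$.

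Repeat this for each of the $K$ cyclic shifts $\sigma$ of the heads, and merge the agendas stage by stage. The result has width $KS$. Let $u=(V^{(i)}_1(s_1))_i$, and let $W^\sigma,Z^\sigma$ be the initial values for shift $\sigma$. The hull contains every $(\sigma u-W^\sigma)/Z^\sigma$. Since $\sum_\sigma\sigma u=K\bar u\mathbf 1$, their average with weights proportional to $Z^\sigma$ is a constant vector. Therefore

$$\sum_\sigma(\bar u-W^\sigma)\le\rho\sum_\sigma Z^\sigma.$$

Let $\eta\to0$ and take expectations. The heads are exchangeable, so all shifts contribute equally. Also $E\bar u=EV_1(s_1)$. Summing over episodes proves the lemma. □

**Lemma A.2.** *Suppose that each episode's policy is a Markov policy determined by the heads and independent randomness. If $Regret(T)\le\rho\,\mathcal E$ with $\rho\ge1$, then $Regret(T)$ is at most the right side of (6).*

*Proof.* Steps 1 to 3 adapt the empirical reference and the variance argument of [7] to $K$ heads, none of which need be followed.

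*Step 1: local errors.* Let $\hat r,\hat P$ be the empirical estimates before an episode, and $n$ the number of earlier visits to $z$. Call an MDP with means $r'$, transitions $P'$ and optimal value $V'$ *plausible* if, for all $s'$ and all $z$ with $n\ge1$,

$$|\hat r(z)-r'(z)|\le\sqrt{L/n},\qquad|\hat P_z(s')-P'_z(s')|\le\sqrt{2P'_z(s')L/n}+L/n,$$

$$|(\hat P_z-P'_z)V'|\le\sqrt{2\,\mathrm{Var}_{P'_z}(V')L/n}+HL/n.$$

By the Hoeffding and Bernstein inequalities and a union bound, $M$ is implausible with probability at most $6S^2AHTe^{-L}$. Each $M^{(i)}$ has the same joint law with the history as $M$. So in each episode all $K+1$ MDPs are plausible, except with probability at most $1/T$. The exceptions contribute at most $H^2$ to $\mathcal E$.

Suppose that all are plausible, and put $D^{(i)}=V^{(i)}-V$. Then

$$\epsilon_i(z)=(r^{(i)}-r)(z)+(P^{(i)}_z-\hat P_z)V^{(i)}+(\hat P_z-P_z)V+(\hat P_z-P_z)D^{(i)}.$$

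The entrywise conditions give $P^{(i)}_z\le2\hat P_z+4L/n\le4P_z+7L/n$. Hence

$$\mathrm{Var}_{P^{(i)}_z}(V^{(i)})\le8\,\mathrm{Var}_zV+8\,\mathrm{Var}_zD^{(i)}+7SH^2L/n.$$

Centering $D^{(i)}$ and using Cauchy–Schwarz bounds the last term of $\epsilon_i(z)$ by $\sqrt{2SL\,\mathrm{Var}_zD^{(i)}/n}+2HSL/n$. Altogether,

$$\|\epsilon(z)\|_\infty\le C\left[\sqrt{\frac{L(1+\mathrm{Var}_zV)}n}+\sqrt{\frac{SL\sum_i\mathrm{Var}_zD^{(i)}}n}+\frac{HSL}n\right].\tag{12}$$

This also holds at a first visit, with $n$ read as $1$.

*Step 2: variances.* Let $f$ be fixed during an episode, with $|f|\le H$ and $f_{H+1}=0$. Shifting the index of $f_{h+1}^2$ gives

$$E\sum_h\mathrm{Var}_{z_h}f\le E\sum_h\big[f_h(s_h)^2-(P_{z_h}f)^2\big]\le2H\,E\sum_h|f_h(s_h)-P_{z_h}f|.\tag{13}$$

For $f=V$ the differences are nonnegative and telescope, so $E\sum\mathrm{Var}_zV\le2H^2T$.

Let $\Delta(z)=V_h(s)-Q(z)\ge0$, and define $\Delta_i$ likewise for head $i$. Then $E\sum\Delta=Regret(T)$, and

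$$D^{(i)}_h(s)-P_zD^{(i)}=\Delta_i(z)+\epsilon_i(z)-\Delta(z).$$

Telescoping within an episode gives

$$E\sum_h(\Delta_i+\epsilon_i-\Delta)(z_h)=ED^{(i)}_1(s_1)=0.\tag{14}$$

Thus $E\sum\Delta_i\le Regret(T)+\mathcal E$. Now (13) yields $E\sum\mathrm{Var}_zD^{(i)}\le4H(Regret(T)+\mathcal E)\le8H\rho\,\mathcal E$.

*Step 3: summation.* Each $z$ is visited at most once per episode, so $\sum1/n\le SAHL$. Summing (12) with Cauchy–Schwarz gives

$$\mathcal E\le C\Big[L\sqrt{H^3SAT}+\sqrt{\rho KH^2S^2AL^2\,\mathcal E}+H^2S^2AL^2\Big].$$

Solving for $\mathcal E$ and multiplying by $\rho$ gives the first bound in (6).

*Step 4: the bound without logarithms.* Each $z$ has $S+1$ parameters $\xi\in[0,1]$, namely $r(z)$ and the $P_z(s')$. We have $\|\epsilon(z)\|_\infty\le H\sum_i\sum_\xi|\xi^{(i)}-\xi|$. It suffices to show, for fixed $z,\xi,i$, that the expected sum of $|\xi^{(i)}-\xi|$ over the visits to $z$ is at most $C\sqrt T$.

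Put $w_n=T^{1/4}n^{-3/4}$, so that $\sum_{n\le T}w_n\le4\sqrt T$. In an episode with $n\ge1$ earlier visits and empirical mean $\hat\xi$,

$$|\xi^{(i)}-\xi|\le2w_n+(|\hat\xi-\xi|-w_n)^++(|\hat\xi-\xi^{(i)}|-w_n)^+.$$

The last two terms, set to zero when $n=0$, have equal expectations. Let $Y_n$ be the sum of the first $n$ centered observations. Since $(y-w)^+\le y^4/w^3$, each expectation is at most

$$T^{-3/4}\,E\max_{n\le T}n^{-7/4}Y_n^4\ \le\ CT^{-3/4}\sum_{2^j\le T}2^{j/4}\ \le\ CT^{-1/2}.$$

Here we applied Doob's inequality $E\max_{n\le m}Y_n^4\le Cm^2$ on dyadic blocks. Sum $2w_n$ over the visits and the other two terms over all $T$ episodes. The first visit adds at most $1$. □

**Lemma A.3 (Gate Lemma).** *Let a strategy draw $\Phi$ with probability at least $\nu$. Let an agenda for $\Phi$ of width $1$ and depth $n$ have $c\mathbf 1$ in its hull, with $c\ge1$. Let $R-1$ bound $c$ and the absolute values of all entries of its profiles. Then some prior with $S=H=2n+3$ gives*

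$$Regret(T)\ge\nu K^{-K}e^{-2KT/R^2}\,\frac{c-1}{4R}\,T,\qquad\forall T.\tag{15}$$

*Proof.* Let the profiles be $X_1,\dots,X_n$, filling empty rounds with the zero profile. Put $m=n+1$, and let $X_m$ have all entries equal to $c$. For each $j\le m$ there is a convex combination

$$q(X_j)=p_{j0}\,y_j+\sum_{1\le k<j}p_{jk}\,v(X_k),\qquad y_j\in B_0.$$

Put $a_j=\Phi(X_j)$ and $\eta=1/(4mR)$.

*Construction.* The prior is uniform on $K$ MDPs with the same transitions. We give each action a vector $u\in[-R,R]^K$. In MDP $i$ its reward is Bernoulli with mean $\frac12+\frac{u_i}{4R}$. The states are the gates $g_1,\dots,g_m$, the states $x_1,\dots,x_m$, and an absorbing state $x_0$ whose actions have vector $0$. Episodes start at $g_1$. With the conventions $g_{m+1}=x_m$ and $v(X_{m+1})=0$, the actions are as follows.

| State | Action | Vector | Next state |
|---|---|---|---|
| $g_j$ | $a_j$ | $\eta\,(q(X_j)-v(X_{j+1}))$ | $g_{j+1}$ |
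| $g_j$ | $a\ne a_j$ | $c+\eta\cdot(\text{column }a\text{ of }X_j)$ | $x_0$ |
| $x_j$ | $a_j$ | $p_{j0}\,y_j$ | $x_k$ with probability $p_{jk}$, $0\le k<j$ |
| $x_j$ | $a\ne a_j$ | column $a$ of $X_j$ | $x_0$ |

Every path reaches $x_0$ within $2m\le H$ steps. Measure values in the units of $u$. At each stage this is a common affine change, which the rules ignore. By backward induction, the optimal Q-values of MDP $i$ are row $i$ of $X_j$ at $x_j$, and row $i$ of $c+\eta X_j$ at $g_j$.

*Little is learned.* Whichever rule and heads are drawn, (2) makes the agent choose the same action at $g_j$ and at $x_j$. So if it reaches $x_m$, it plays $a_j$ at every $x_j$. The expected sum of $p_{j0}$ over the visited states $x_j$ is then the probability of reaching $x_0$, which is $1$. Since $\mathrm{sp}(p_{j0}y_j)^2\le4p_{j0}$, these states contribute at most $4$ to the expected sum of squared spreads. The gates contribute at most $1$, since their vectors have spread at most $1/m$.

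All Bernoulli means lie in $[\frac14,\frac34]$. So an action with vector $u$ adds at most $\mathrm{sp}(u)^2/(3R^2)$ to the Kullback–Leibler divergence between two of the MDPs. Let $\mathbb P_i$ be the law of the history before episode $t\le T$ in MDP $i$. The chain rule gives $KL(\mathbb P_k\|\mathbb P_i)\le2T/R^2$. By convexity, the same bound holds with $\mathbb P_k$ replaced by the mixture $\mathbb P=\frac1K\sum_k\mathbb P_k$. By Jensen's inequality, the posterior $\mu_t$ satisfies

$$E\prod_i\mu_t(i)\ge\exp\sum_iE\log\mu_t(i)=K^{-K}\exp\Big(-\sum_iKL(\mathbb P\|\mathbb P_i)\Big)\ge K^{-K}e^{-2KT/R^2}.$$

*Much is lost.* With conditional probability at least $\nu\prod_i\mu_t(i)$, the rule is $\Phi$ and head $i$ comes from MDP $i$ for every $i$. The agent then reaches $x_m$. There the optimal value is $c$ in every MDP, while the agent collects at most $E\sum p_{j0}=1$. The regret of such an episode is at least $(c-1)/(4R)$ in the original units. Every other episode has nonnegative regret. □

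**Corollary A.4.** *Suppose that for all large $k$ a rule has an agenda with $O(k)$ profiles and entries $O(c_k)$, whose hull contains $c_k\mathbf 1$ with $c_k\ge e^{\Omega(k)}$. Then the rule stalls.*

*Proof.* Apply (15) with $R$ a large constant multiple of $c_k$, and $T\le c_k^2$. □

**Proof of Theorem 3.1.** Lemmas A.1 and A.2 give (a). For (b), fix an agenda and take $R=\sqrt{2KT}$ in (15), which is allowed for large $T$. Use $4e\sqrt2<16$, and then take the supremum over agendas. A polynomial ratio gives deep exploration by the second bound in (6). The converse follows from (7) and $\rho(w,d)\le\rho(1,wd)$. □

For the next two proofs, let $B$ be the union of the hulls of all agendas for $\Phi$. One agenda followed by another is an agenda whose hull contains both hulls, so $B$ is convex. Since $v\ge q$, we have $B\subset[-1,\infty)^K$. Finally,

$$q(X)\in B\ \Longrightarrow\ v(X)\in B.\tag{16}$$

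**Proof of Theorem 3.2.** If $F$ is a potential, induction shows that every hull lies in the convex set $\{F\le\max_{B_0}F\}$. Since $F(c\mathbf 1)=c$, this bounds $\rho$.

Conversely, take $c>\sup\rho$ and put $\Gamma=\{\lambda(x-c):\lambda>0,\ x\in B\}$. This convex cone has $-\mathbf 1$ in its interior and does not contain $0$. Hence it contains no nonnegative multiple of $\mathbf 1$. Define $F(x)=\inf\{b:x-b\in\Gamma\}$. The interior point gives $F<\infty$. If $x-b$ and $-x-b'$ lie in $\Gamma$, then so does their sum, which forces $b>-b'$. Thus $F>-\infty$. The function $F$ is convex and satisfies $F(\lambda x+b)=\lambda F(x)+b$. By (2) and (16), $q(X)-b\in\Gamma$ implies $v(X)-b\in\Gamma$. This gives (8). □

**Proof of Theorem 4.1.** Suppose that (9) holds, and let $\beta=\max_{B_0}N$. By induction,

$$B_j\subset\{x:N(x)\le\beta,\ \bar x\le1+j\beta\}.$$

Hence $\rho(w,d)\le1+d\beta$, and Theorem 3.1 applies.

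For the converse, note that anonymity makes $B$ invariant under permutations.

*Case 1: some $x\in B$ has $\mathrm{sp}(x)\ge16K^2$.* Both $\max_ix_i-\bar x$ and $\bar x-\min_ix_i$ are at least $\mathrm{sp}(x)/K\ge16K$. In particular $\bar x\ge16K-1\ge8$. The sum of the $k$ largest entries of $x-\bar x$ is concave in $k$. It is at least $16K$ at $k=1$ and at $k=K-1$, and hence for all $1\le k<K$.

We use Rado's theorem [17]: if two vectors have the same sum, and for every $k$ the $k$ largest entries of the first sum to at most those of the second, then the first is a convex combination of permutations of the second. It shows that $\bar x+u$ is a convex combination of permutations of $x$ whenever $\bar u=0$ and $\|u\|_\infty\le16$.

For $y\in[-2,2]^K$, put $\alpha=\frac12+\bar y/\bar x\in[\frac14,\frac34]$ and $u=(y-\bar y)/\alpha$. Then $\|u\|_\infty\le16$ and $\bar x/2+y=\alpha(\bar x+u)$. Take one agenda $\mathcal A$ whose hull contains all permutations of $x$. This hull also contains $0$. So it contains $\phi(B_0)$, where $\phi(y)=2y+\bar x/2$.

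Apply $\phi$ entrywise to profiles. By (2) and induction, $\mathcal A,\phi\mathcal A,\dots,\phi^{k-1}\mathcal A$ in succession form an agenda whose hull contains $\phi^k(B_0)$. That set contains $c_k\mathbf 1$ with $c_k=\phi^k(1)\ge2^k$. There are $O(k)$ profiles, with entries $O(2^k)$. By Corollary A.4, the rule stalls.

*Case 2: $\mathrm{sp}<16K^2$ on $B$.* Define

$$N_0(x)=\inf\{\lambda>0:x\in\lambda B+\mathbb R\mathbf 1\}.$$

This is a dissent measure with $\mathrm{sp}/(16K^2)\le N_0\le\mathrm{sp}/2$. By (2) and (16), $N_0(v(X))\le N_0(q(X))$. If some $\Lambda>0$ satisfies $\bar v-\bar q\le\Lambda\,\mathrm{sp}(q)$ on all profiles, then $N=16K^2\Lambda N_0$ satisfies (9).

Otherwise, for every $\Lambda>0$ some profile violates this inequality. Normalize it so that $\bar q=0$ and $\bar v=\Lambda$. Then $\mathrm{sp}(q)<1$, so $q\in B_0$. The $K$ cyclic row shifts of this profile form an agenda of depth one whose hull contains $\Lambda\mathbf 1$. Hence $\rho(1,K)\ge\rho(K,1)=\infty$, and (7) completes the proof. □

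**Proof of Theorem 5.1.** For (a), draw the rule's random numbers for all $(h,s)$ at the start of the episode, and condition on the rule. If its dictator is $i$, then $\Delta_i=0$ along the trajectory. Identity (14), whose proof does not use the regret hypothesis of Lemma A.2, gives $Regret(T)\le\mathcal E$. So that lemma applies with $\rho=1$.

For (b) and (c), let $\Phi$ be a non-dictatorial rule of the strategy, drawn with probability $\nu$. For each head $i$, choose a profile $X^i$ on which $\Phi$ gives positive probability to the set $U_i$ of actions that are not best for $i$. Only the weak orders matter. So we may take all entries in $\{0,-\frac1A,\dots,-\frac{A-1}A\}$, with maximum $0$ in each row. Let $p>0$ be the least positive probability that a rule of the strategy ever gives to an action. It exists because there are finitely many weak orders.

*Construction.* The unknown parameter $\theta$ is uniform on $\{1,\dots,K\}^n$, and transitions are known. Each episode ends with a single payment in $[-4,0]$, determined by the last state and $\theta$. The reward at that step is $1+\text{payment}/4$, and all other rewards are zero. Let $\mathcal F$ consist of the zero function and the functions $f_{j,i,a}(\theta)=X^i_{\theta_j,a}$. Put $\ell=2Kn$. We choose $\delta\le1/(2\ell)$ and a number of levels $k_0$ later.

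For each level $k\le k_0$ and each $y\in\mathcal F$ there is a *block* $(k,y)$. Its states consist of a node and a clock $\tau\le\ell$ that counts the moves made in the block. Put $y_{j,i}(\theta)=y(\theta)$ if $\theta_j\ge i$, and $y_{j,i}(\theta)=-2$ otherwise. Thus $y_{j,1}=y$ and $y_{j,K+1}=-2$. For $j,m\le n$ and $i\le K$, the nodes are as follows.

| Node | Label | Next node if $a\in U_i$ | Next node if $a\notin U_i$ |
|---|---|---|---|
| test$(j,i)$ | $y$ | test$(j,i+1)$, or trap$(j,1,1)$ if $i=K$ | test$(j+1,1)$, or end$(y)$ if $j=n$ |
| trap$(j,i,m)$ | $y_{j,i}$ | trap$(j,i+1,1)$, or end$(-2)$ if $i=K$ | trap$(j,i,m+1)$, or end$(y_{j,i})$ if $m=n$ |

A block starts at test$(1,1)$ and reaches an end node within $\ell$ moves. The node end$(u)$ has label $u$. It moves to itself until $\tau=\ell$, and then pays $(1-\delta)^{-\ell}u(\theta)$. Note that $1\le(1-\delta)^{-\ell}\le2$.

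Each move is replaced, with probability $\delta$, by a *jump* to the start of block $(k+1,f)$. Here $f=f_{j,i,a}$ for action $a$ at a test or trap with indices $j,i$, and $f=0$ at an end node. A block $(k_0+1,f)$ pays $f(\theta)$ at once. Episodes start in block $(1,0)$. We take $H=k_0\ell+1$, with an absorbing state after the payment. For $k_0\le n$, both $S$ and $H$ are polynomial in $n$.

*Values and rankings.* We claim that a reachable node with label $u$ has optimal value $(1-\delta)^{-\tau}u(\theta)$. By backward induction, an action whose next node has label $u'$ has value

$$\delta f(\theta)+(1-\delta)^{-\tau}u'(\theta).$$

We have $u'(\theta)=u(\theta)$, except at a trap with $\theta_j=i$ and $a\in U_i$. In that case the actions that are not best in row $i$ of $X^i$ are all lowered by the same amount. This changes neither the maximum nor the weak order, and the claim follows.

Hence the optimal payment has expectation $0$. Also, at test$(j,i)$ and at every trap$(j,i,m)$, MDP $\theta$ ranks the actions as row $\theta_j$ of $X^i$ does. Unequal Q-values differ by at least $\delta/(4A)$ in reward units.

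*Traps are completed.* To enter trap$(j,1,1)$, the agent must have chosen an action in $U_i$ at test$(j,i)$ for every $i$. It sees the same rankings at trap$(j,i,m)$, so there it chooses from $U_i$ with probability at least $p$. On each level, the probability of a *timeout*, meaning $n$ consecutive choices outside $U_i$ in a trap, is therefore at most $K(1-p)^n$.

Call an episode *revealing* if it ends at a state whose payment depends on $\theta$. Until the first revealing episode, the posterior equals the prior. The estimates below concern episodes that start from the prior. Payments are never positive, and a payment at end$(-2)$ is at least $\frac12$ below the optimal value in reward units.

*Part (b).* Take $k_0=1$ and $\delta=2^{-n}/\ell$. Since $y=0$ in the first block, a revealing episode needs a jump or a timeout. These have total probability at most $\beta=2^{-n}+K(1-p)^n$.

With probability $\nu K^{-K}$, the rule is $\Phi$ and head $i$ has $\theta_1=i$ for every $i$. The first $K$ tests then show the rankings of $X^1,\dots,X^K$. So the episode is paid at end$(-2)$ with probability at least $\nu K^{-K}p^K-\beta$. For $T\le1/(2\beta)$, each of the first $T$ episodes starts from the prior with probability at least $\frac12$. Hence $Regret(T)\ge\frac14(\nu K^{-K}p^K-\beta)T$, and the strategy stalls.

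*Part (c).* Take $k_0=n$ and $\delta=1/(2\ell)$, which gives the stated gaps. Each block is left by a jump with probability at most $\frac12$. So level $n+1$ is reached with probability at most $2^{-n}$.

Let $J$ count the indices $j$ for which head $i$ has $\theta_j=i$ for every $i$. It is binomial with parameters $n$ and $K^{-K}$. Given the heads, the agent fails all $n$ rounds of tests on a given level with probability at most $(1-p^K)^J$. The mean of this bound is $(1-p^KK^{-K})^n$. Thus the episode is paid at end$(-2)$, and reveals nothing, except with probability at most

$$\beta=2^{-n}+n(1-p^KK^{-K})^n+nK(1-p)^n.$$

For large $n$ and $T\le1/(2\beta)$, we get $Regret(T)\ge\frac14(1-\beta)T\ge T/5$. □

**Proof of Theorem 6.1.** If $G(x)=\max_{i\in J}x_i$, then $G$ is convex and $G(q(X))=G(v(X))$. Theorem 3.2 gives $\rho\equiv1$.

Next suppose that $G(x\vee y)=\max\{G(x),G(y)\}$ for all $x,y$. Put $u_i=e_i-\mathbf 1$. The entrywise maximum of the $u_i$ is $0$, so $\max_iG(u_i)=0$. For any $x$ and all large $\lambda$, we have $x=\bigvee_i(x_i+\lambda u_i)$. Hence $G(x)=\max_i(x_i+\lambda G(u_i))$. Letting $\lambda\to\infty$ shows that $G$ is the maximum over $J=\{i:G(u_i)=0\}$.

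For any other $G$, monotonicity gives $x,y$ with $G(x\vee y)>\max\{G(x),G(y)\}$. After shifting and scaling,

$$G(x),\,G(y)<0<\alpha:=G(x\vee y),\qquad\|x\|_\infty,\|y\|_\infty\le\tfrac12.$$

In particular $\alpha\le\frac12$. If $u$ lies in a hull and $G(u')<G(u)$, one more profile adds $u\vee u'$ to the hull. Its first column is $u$, and its other columns are $u'$.

Put $m=\frac12(1-\alpha)^{-k}$, $d_j=m(1-\alpha)^j$ and $b_j=m-d_j$. Define

$$u^0=0,\qquad u^{j+1}=u^j\vee(b_j+d_jx)\vee(b_j+d_jy).$$

By induction, $0\le u^j\le m$ and $G(u^j)\ge b_j$, because $b_j+\alpha d_j=b_{j+1}$. Both new vectors have score below $b_j$, so two profiles lead from $u^j$ to $u^{j+1}$.

Since $b_k=m-\frac12$, one more profile adds $u=u^k\vee(m-1)\mathbf 1\in[m-1,m]^K$ to the hull. Now $m-u\in B_0$, so the hull contains the midpoint $\frac m2\mathbf 1$. The agenda has $2k+1$ profiles, with entries $O(m)$. By Corollary A.4, the rule stalls. □

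### A.1 Open questions

**A one-step test without anonymity.** Theorem 3.1 covers all rules, and (9) is always sufficient. We have shown that (9) is necessary only for anonymous rules.

**Randomization and memory.** We allow fresh randomness at every step only for voting rules. Randomized rules that use values, and rules with memory within an episode, remain to be classified.

**Restricted priors.** More rules may explore deeply when the prior is independent across states and actions.

## B Containment results

Ties between scores are broken by action index.

### B.1 Bootstrapped Q-learning and Optimal Swarm RL

Bootstrapped Q-learning is a random dictatorship. In Optimal Swarm RL [4], a head approves the actions that are at least as good as its previous greedy action. When its current and previous Q-functions are both exact, these are its greedy actions. The agent follows a committee action approved by a head drawn once per episode. In our model this is again a random dictatorship, in which the Set Cover only breaks ties. Both algorithms satisfy (6) with $\rho=1$.

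### B.2 Voting and averaging

Majority voting and rank voting [2] are anonymous voting rules. So is drawing an action uniformly from any of the ranking-based committees of [5]. All of them stall by Theorem 5.1. The mean, the median and every order statistic other than the maximum stall by Theorem 6.1.

### B.3 Rules that reward disagreement

The greedy action of the most optimistic head has a column with the same maximum as $v(X)$ and no smaller spread. Hence, for $\gamma\ge0$, the score $\max_ix_i+\gamma\,\mathrm{sp}(x)$ is a potential for the rule that maximizes it. That rule is minimax. For $K=2$ this includes the score $\bar x+\lambda\,\mathrm{std}(x)$ of [3] with $\lambda\ge1$, where $\mathrm{std}(x)=|x_1-x_2|/2$.

For $K,A\ge3$ and any $\lambda\ge0$, the score $\bar x+\lambda\,\mathrm{std}(x)$ is strictly increasing in the first two entries near $u=e_1+e_2$. Choose a small $\alpha>0$ and then a small $\eta>0$. The rule prefers the column $(1-\eta)u$ to both $u-\alpha e_1$ and $u-\alpha e_2$. On a profile made of these columns, $q=(1-\eta)u$ and $v=u$. Repeating it at growing scales puts vectors of unbounded spread in $B$. By Case 1 in the proof of Theorem 4.1, the rule stalls.

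Finally, consider taking the action of largest spread among those that are greedy for some head. Then $\mathrm{sp}(q)\ge\mathrm{sp}(v)$. Also $q_i=v_i$ for some $i$, so $\bar v-\bar q\le\mathrm{sp}(v)+\mathrm{sp}(q)$. Thus (9) holds with $N=2\,\mathrm{sp}$, and this rule explores deeply.
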